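# Single-Asset Trading From Two Moments: Tight Bounds for Affine Recourse and Hardness of the Optimal Value

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study multistage trading of one asset under a quadratic risk penalty and proportional transaction costs. Only the mean and the nonsingular covariance of the $n$ returns are known, and a policy is judged by its worst-case expected objective. We prove that the affine policy obtained from a known second order cone program guarantees, at cost rate $c$, at least what any causal policy guarantees at rate $O(\sqrt{\log n})\,c$. This order is sharp for affine policies. Moreover, no polynomial-time algorithm estimates the optimal value with a factor of smaller order, unless NP has algorithms running in time $N^{O(\log\log N)}$. With no change in the rate, estimating the value to inverse polynomial accuracy is PSPACE-hard. Under the same assumption on NP, we also show that the logarithmic approximation ratio for maximizing a zero-diagonal quadratic form over the hypercube is optimal up to a constant.**

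## I. Introduction

An investor knows the means and serial covariances of the returns of an asset, and pays a proportional fee on every trade. How much expected profit does this knowledge guarantee? Topcu, Calafiore and El Ghaoui [1] restricted the positions to be affine in past returns and obtained a second order cone program (SOCP). They bounded the error of its transaction cost term within the affine class. They did not compare that class with general policies, and they asserted the intractability of the general problem without proving it.

Affine policies are optimal for some models with quadratic costs [2], [3], and their loss can be bounded numerically on a given instance [4], [5]. On the complexity side, two-stage problems with moment information are NP-hard [6], and multistage stochastic programs with decision-dependent probabilities are PSPACE-hard [7]. These results do not determine the loss or the complexity for one asset with exogenous returns.

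In this paper we address both questions, taking the worst case over all laws with the given moments. We measure an approximation by the factor by which it changes the cost rate. There are three main results.

1. The SOCP of [1] achieves the factor $4\sqrt{\ln(4n+4)}$ against all causal policies. For autoregressive covariances of order $d$, it achieves $\sqrt{d+2}$ at every horizon (Theorem 1).
2. No polynomial-time estimate of the optimal value achieves a factor $o(\sqrt{\log n})$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$ (Theorem 2). Under this assumption, the SOCP has the best possible order among all efficient estimates.
3. At a fixed rate, it is PSPACE-hard to decide whether the value is zero or at least inverse polynomial (Theorem 3).

The first result uses a martingale version of the rounding arguments of [8], [9]. The second is related to maximizing a zero-diagonal quadratic form over $\{\pm1\}^N$, for which those papers give the ratio $O(\log N)$. The strongest hardness result known to us that does not assume a form of the unique games conjecture is $(\log N)^{\delta}$ for a small $\delta>0$, under quasi-polynomial reductions [10]. Corollary 1 closes this gap.

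Several tools are borrowed. Imposing consistency of labels through exact linear equations comes from [11]. Tensoring a subspace to amplify a gap is standard for codes [12]. The masking of a witness follows private circuits [13], and [14] used such masking to prove hardness of a marginal problem. The central step here is Lemma 4, an inequality that holds in every normed space and therefore tensorizes without loss.

## II. Problem setup

We use the model of [1]. The returns are $y=\hat y+Yx$, where $Y\in\mathbf R^{n\times n}$ is lower triangular. We write $x\sim(0,I)$ when $x$ has zero mean and identity covariance. Throughout, $C=YY^T$ is assumed positive definite, and $\sigma_t^2=C_{tt}$.

A *policy* chooses the position $u_t$ as a measurable function of $x_1,\dots,x_{t-1}$, or equivalently of the earlier returns. The initial position $u_0$ is given. Put $g_t=1+\hat y_t$, $g_{n+1}=g_n$ and $u_{n+1}=0$. The trades are $\Delta_t=u_t-g_tu_{t-1}$, and the objective at rate $c>0$ is

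$$\Phi_c=\sum_{t=1}^n\left(y_tu_t-\sigma_t^2u_t^2\right)-c\sum_{t=1}^{n+1}|\Delta_t|. \tag{1}$$

Since $\Phi_c\le\sum_t y_t^2/(4\sigma_t^2)$, its expectation is defined in $[-\infty,\infty)$. We study

$$J(c)=\sup_u\ \inf_{x\sim(0,I)}\mathbf E\,\Phi_c. \tag{2}$$

This is problem $P_1$ of [1], with the worst case taken over the moment class used there. The function $J$ is nonincreasing. For algorithms, the input $(\hat y,C,u_0,c)$ is rational.

We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\cdot|_2$, $|\cdot|_\infty$ for vector norms. Let $\mathcal A_t$ be the space of affine functions of $x_1,\dots,x_{t-1}$. On this space $\|\cdot\|$ is the Euclidean norm of the coefficients, whatever the law. The SOCP of [1, Proposition 1] is

$$J_{lb}(c)=\max_{u_t\in\mathcal A_t}\ \mathbf E\sum_{t=1}^n\left(y_tu_t-\sigma_t^2u_t^2\right)-c\sum_{t=1}^{n+1}\|\Delta_t\|. \tag{3}$$

By [1, Lemma 1], every affine policy satisfies

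$$\frac2\pi\sum_t\|\Delta_t\|\ \le\ \sup_{x\sim(0,I)}\mathbf E\sum_t|\Delta_t|\ \le\ \sum_t\|\Delta_t\|. \tag{4}$$

In particular, the maximizer in (3) guarantees $J_{lb}(c)$, so $J_{lb}(c)\le J(c)$.

The *memory* $d$ of an instance is the largest rank of a block $(C_{tj})_{t>\tau,\,j\le\tau}$. The corresponding block of $Y$ has the same rank. An autoregressive model has memory at most its order.

An instance is *centered* if $\hat y=0$ and $u_0=0$. Then $J\ge0$, since the investor may abstain. With the *levels* $p_t=y_1+\dots+y_t$ and $p_0=0$, summation by parts gives

$$\sum_{t=1}^n y_tu_t=-\sum_{t=1}^{n+1}p_{t-1}\Delta_t. \tag{5}$$

Thus each trade is made at the last observed level. Scaling $y$ and $c$ by a common positive factor leaves the value of a centered instance unchanged, so the returns in our constructions can be made as small as desired.

Section III bounds $J$ by $J_{lb}$. Sections IV and V give the hardness results, and Section VI shows that the bound is sharp for affine policies. The Appendix states the complexity results we use and contains the technical proofs.

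## III. A guarantee for affine recourse

To bound (2) from above, we need one law on which every policy does poorly. Call a law $x\sim(0,I)$ *fair* if it has finite support and $\mathbf E(x_t\mid x_1,\dots,x_{t-1})=0$ for all $t$. The next lemma is proved in the Appendix. We regard $\mathbf R^\tau$ as the span of the first $\tau$ coordinate vectors $e_1,\dots,e_\tau$.

*Lemma 1:*

1) Given $n+1$ vectors $a_i\in\mathbf R^n$ with $|a_i|_2\le1$, there is a fair law under which $|a_i^Tx|\le3\sqrt{\ln(4n+4)}$ for all $i$.
2) Let $H_\tau\subseteq\mathbf R^\tau$ be subspaces of dimension at most $r$, with $H_0=\{0\}$ and $H_\tau\subseteq H_{\tau-1}\oplus\mathbf Re_\tau$. There is a fair law under which the projection of $x$ on each $H_\tau$ has length at most $\sqrt r$. ◁

We apply the lemma to the dual variables of (3).

*Theorem 1:* For every instance with memory $d$ and every $c>0$,

$$J(\kappa c)\le J_{lb}(c)\le J(c),\qquad \kappa=\min\left\{4\sqrt{\ln(4n+4)},\ \sqrt{d+2}\right\}.$$

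◁

*Proof.* Let $\mathcal S$ be the set of $s=(s_1,\dots,s_{n+1})$ with $s_t\in\mathcal A_t$ and $\|s_t\|\le c$. Replacing $c|\Delta_t|$ by $s_t\Delta_t$ in (1) gives

$$\Lambda(u,s)=g_1u_0s_1+\sum_{t=1}^n\left[u_t(y_t-s_t+g_{t+1}s_{t+1})-\sigma_t^2u_t^2\right].$$

Let $T_t$ delete the terms in $x_t,\dots,x_n$ from an affine function. The set $\mathcal S$ is compact and convex, so the minimax theorem yields $J_{lb}(c)=\min_{\mathcal S}\psi$, where

$$\psi(s)=g_1u_0s_1+\sum_{t=1}^n\frac{\|T_t(y_t-s_t+g_{t+1}s_{t+1})\|^2}{4\sigma_t^2}.$$

Under a fair law, $T_t$ is conditional expectation given $x_1,\dots,x_{t-1}$. Completing the square then gives $\mathbf E\Lambda(u,s)\le\psi(s)$ for *every* policy $u$. If also $|s_t|\le\kappa c$ for all $t$ under this law, then $\Phi_{\kappa c}\le\Lambda$, and hence

$$J(\kappa c)\le\psi(s). \tag{6}$$

Take a minimizer of $\psi$ and apply the first part of Lemma 1 to the linear parts of $s_t/c$. This gives $|s_t|\le c\,(1+3\sqrt{\ln(4n+4)})$, which proves the first bound.

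For the second bound, let $s$ minimize $\psi+\epsilon\sum_t\|s_t\|^2$ over $\mathcal S$, with $\epsilon>0$. By Slater's condition, $s$ is the unconstrained minimizer of $\psi+\sum_t\lambda_t\|s_t\|^2$ for some $\lambda_t\ge\epsilon$. Write $s_{tj}$ for the coefficient of $x_j$ in $s_t$. For each $j$, these coefficients minimize

$$\sum_{t=j+1}^{n}\frac{(Y_{tj}-s_{tj}+g_{t+1}s_{t+1,j})^2}{4\sigma_t^2}+\sum_{t=j+1}^{n+1}\lambda_ts_{tj}^2.$$

Fix $\tau\ge j$. By strict convexity, $(s_{tj})_{t>\tau+1}$ is a linear function of $s_{\tau+1,j}$ and $(Y_{tj})_{t>\tau}$, and this function does not depend on $j$. The matrix $(s_{tj})_{t>\tau,\,j\le\tau}$ therefore has rank at most $d+1$.

Its row spaces $H_\tau$ satisfy the hypothesis of the second part of Lemma 1, and the linear part of $s_t$ lies in $H_{t-1}$. Under the resulting law, Cauchy–Schwarz gives $|s_t|\le\sqrt{1+(d+1)}\,\|s_t\|$. By (6),

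$$J(\sqrt{d+2}\,c)\le J_{lb}(c)+\epsilon(n+1)c^2.$$

Let $\epsilon\to0$. □

## IV. Hardness of improving the factor

### A. Round-trip instances

Let $G$ be a positive semidefinite $m\times m$ matrix, $m\ge2$, with diagonal entries at most one. We associate with it a centered instance with $n=2m$, specified by the covariance of its levels. The odd levels $(p_1,p_3,\dots,p_{n-1})$ have covariance $G+I/m$. Each even level has variance $1/m$ and is uncorrelated with all other levels. The following lemma is proved in the Appendix.

*Lemma 2:* This instance has the following properties.

1) At rate $2$, no affine policy has a positive worst-case expected objective.
2) If $G=\mathbf Eff^T$ for a random vector with $|f|_\infty\le1$, then $J(2)=0$.
3) Suppose every random vector $q$ in the range of $G$ with $\mathbf Eqq^T\succeq G$ satisfies $\mathbf E|q|_\infty^2\ge\rho^2$. Then $J(c)\ge1$ whenever $0<c\le\rho/2-3$. ◁

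### B. Constraints with known second moments

A *formula* is a conjunction of clauses, each on three distinct Boolean variables. It is *far* if every assignment violates at least a fraction $\gamma$ of the clauses, where $\gamma$ is the constant of Theorem A in the Appendix.

We shall turn a formula into a system of *blocks*. A block $S$ is a set of bits together with a list of allowed assignments $\alpha$, called its *labels*. An assignment satisfying all blocks has an *indicator array*, whose entry $(S,\alpha)$ is one if the assignment restricts to $\alpha$ on $S$, and zero otherwise.

The reduction must output a covariance without knowing a satisfying assignment. The next lemma, proved in the Appendix, makes this possible.

*Lemma 3:* From a formula with $N$ clauses one can compute in polynomial time a system of $b=27N$ blocks, each with $D=2^{28}$ labels, and a matrix $\Gamma$ indexed by the pairs $(S,\alpha)$. The entries of $\Gamma$ are multiples of $2^{-56}$, and its diagonal submatrix for each block is $I/D$. Moreover:

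1) If the formula is satisfiable, $\Gamma$ is the second moment matrix of the indicator array of a random assignment satisfying all blocks.
2) If the formula is far, every assignment violates at least a fraction $\gamma'=\gamma/27$ of the blocks. ◁

### C. Amplification

Let $V$ be the space of real arrays $(v_{S,\alpha})$ with the following consistency properties:

- the total $z=\sum_\alpha v_{S,\alpha}$ is the same for all blocks $S$;
- for each bit $i$ and value $a\in\{0,1\}$, the marginal $z_{i,a}=\sum_{\alpha:\,\alpha_i=a}v_{S,\alpha}$ is the same for all blocks containing $i$.

Indicator arrays belong to $V$. An element $v$ of $V^{\otimes k}$ is an array with $k$ such indices that lies in $V$ when all but one are fixed. For a tuple $\mathbf S$ of $k$ blocks, let $v_{\mathbf S}\in\mathbf R^{D^k}$ collect the entries belonging to it. We write $\operatorname{avg}$ for the uniform average.

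*Lemma 4:* There is an absolute constant $\theta\in[1/2,1)$ such that, if the formula is far, then for all $k\ge1$ and $v\in V^{\otimes k}$,

$$\operatorname{avg}_{\mathbf S}|v_{\mathbf S}|_\infty^2\le\theta^k\operatorname{avg}_{\mathbf S}|v_{\mathbf S}|_2^2.$$

◁

*Proof.* We first treat $k=1$, allowing the entries to lie in any normed space $X$ and to obey the same consistency equations. We claim that

$$\operatorname{avg}_S\max_\alpha|v_{S,\alpha}|_X^2\le\theta\operatorname{avg}_S\sum_\alpha|v_{S,\alpha}|_X^2. \tag{7}$$

In block $S$, choose a label $\alpha(S)$ whose entry has the largest norm $\mu_S$. Let $r_S$ be the sum of the norms of the other entries. Call $S$ *pure* if $r_S<\mu_S/2$.

If $S$ is pure, $i\in S$ and $a=\alpha(S)_i$, then

$$|z_{i,a}|_X\ge\mu_S-r_S>r_S\ge|z_{i,1-a}|_X.$$

Give each bit the value whose marginal has the larger norm, breaking ties arbitrarily. This assignment satisfies every pure block, so at least a fraction $\gamma'$ of the blocks are impure.

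Put $W=\operatorname{avg}_S\left(\sum_\alpha|v_{S,\alpha}|_X^2-\mu_S^2\right)$. By Cauchy–Schwarz, $\operatorname{avg}_Sr_S^2\le DW$. An impure block has $\mu_S\le2r_S$ and $|z|_X\le3r_S$, so $\gamma'|z|_X^2\le9DW$. A pure block has $\mu_S\le2|z|_X$. Therefore

$$\operatorname{avg}_S\mu_S^2\le4|z|_X^2+4DW\le AW,\qquad A=(36/\gamma'+4)D.$$

This is (7), with $\theta=A/(A+1)$ independent of $X$.

Now let $k>1$. Fix $S_2,\dots,S_k$, and let $X$ be the space of arrays indexed by their labels, with the maximum norm. Apply (7) in the first index, and then average over $S_2,\dots,S_k$. This gives

$$\operatorname{avg}_{\mathbf S}|v_{\mathbf S}|_\infty^2\le\theta\operatorname{avg}_{S_1}\sum_{\alpha_1}\operatorname{avg}_{S_2,\dots,S_k}\ \max_{\alpha_2,\dots,\alpha_k}v_{(S_1,\alpha_1),\dots,(S_k,\alpha_k)}^2.$$

For fixed $(S_1,\alpha_1)$, the remaining array lies in $V^{\otimes(k-1)}$. Induction completes the proof. □

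A vector without large entries can be detected by a small family of sign vectors. The next lemma uses the hashing scheme of [15] and is proved in the Appendix.

*Lemma 5:* Let $K$ and $L\ge2K$ be powers of two. There is a list of $2^KL^4$ vectors $f\in\{\pm1\}^L$, computable in time polynomial in its length, such that $\max_f f^Tw\ge\frac12\sqrt K\,|w|_2$ whenever $K|w|_\infty^2\le|w|_2^2$. ◁

### D. The lower bound

*Theorem 2:* Consider the task of distinguishing

$$J(2)=0\qquad\text{from}\qquad J(2\kappa)\ge1$$

on centered instances whose data have numerators and denominators polynomially bounded in $n$.

1) For any constant $\kappa\ge1$, the task has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$.
2) There is an absolute constant $a>0$ such that, for $\kappa=\max\{1,a\sqrt{\ln n}\}$, it has none unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. ◁

In particular, under these assumptions no polynomial-time algorithm always returns a number between $J(\kappa c)-\frac14$ and $J(c)+\frac14$. By Theorem 1, the SOCP value is such a number for $\kappa=4\sqrt{\ln(4n+4)}$.

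*Proof.* We use an algorithm for the task to distinguish satisfiable formulas from far ones. Apply Lemma 3. If $\Gamma$ is not positive semidefinite, or its range is not contained in $V$, the formula is unsatisfiable and we stop.

Otherwise, let $K$ be a power of two, and let $k$ be the least integer with $\theta^k\le1/(2K)$. Then $k=O(\log 2K)$ and $D^k\ge2K$. Let $F$ be the matrix whose rows are the following linear forms on arrays with $k$ indices:

- all coordinates of $v$;
- all forms $f^Tv_{\mathbf S}$, with $f$ from Lemma 5 for $L=D^k$.

There are $m=b^k(D^k+2^KD^{4k})$ rows. Set $G=F\,\Gamma^{\otimes k}F^T$. The diagonal submatrix of $\Gamma^{\otimes k}$ for each tuple is $I/D^k$, so $G$ has diagonal entries at most one. Form its round-trip instance. The entries of $G$ are multiples of $D^{-2k}$, and $D^{2k}\le n$, so the data are polynomially bounded.

Suppose the formula is satisfiable. Let $v$ be the tensor product of $k$ independent copies of the random indicator array. Each $v_{\mathbf S}$ is a coordinate vector, so $|Fv|_\infty\le1$. Also, $Fv$ has second moment matrix $G$. By Lemma 2, $J(2)=0$.

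Suppose the formula is far. For $v\in V^{\otimes k}$, put $Q(v)=\operatorname{avg}_{\mathbf S}|v_{\mathbf S}|_2^2$. By Lemma 4, some tuple satisfies

$$|v_{\mathbf S}|_2^2-K|v_{\mathbf S}|_\infty^2\ge Q(v)/2.$$

Lemma 5 applies to this $v_{\mathbf S}$ and gives

$$|Fv|_\infty^2\ge\frac K8\,Q(v). \tag{8}$$

A random vector $q$ in the range of $G$ equals $Fv$ with $v\in V^{\otimes k}$, and the entries of $v$ are among those of $q$. If $\mathbf Eqq^T\succeq G$, each entry of $v$ has second moment at least $D^{-k}$, so $\mathbf EQ(v)\ge1$. By (8) and Lemma 2,

$$J(c)\ge1\qquad\text{for }0<c\le\sqrt{K/32}-3.$$

The construction takes time polynomial in $n$, and $\ln n=O(K+\log K\log N)$ for $K\ge2$. A large constant $K$ proves the first claim. For the second, choose $K$ between $\ln N\ln\ln N$ and twice this number. Then $\ln n=O(K)$, so $n=N^{O(\log\log N)}$, and $\sqrt{K/32}-3\ge2\kappa$ for a suitable $a$ and all large $N$. □

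*Corollary 1:* Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm approximates the maximum of a zero-diagonal quadratic form on $\{\pm1\}^M$ within a factor $a'\ln M$, for some absolute $a'>0$ and all large $M$. ◁

*Proof.* Use the last choice of $K$, and assume $K\ge16$. Let $\Pi$ be the orthogonal projection onto $FV^{\otimes k}$. For $f\in\mathbf R^m$, write $\Pi f=Fv$ and define

$$P(f)=Q(v)-|f-\Pi f|_2^2.$$

Since $0\le Q(v)\le|\Pi f|_2^2$, the matrix of $P$ has operator norm at most one. If the formula is satisfiable, $P(f)=1$ for some $f\in\{0,\pm1\}^m$. If it is far, (8) gives, for $f\in[-1,1]^m$ and $e=|f-\Pi f|_2$,

$$P(f)\le\frac8K(1+e)^2-e^2\le\frac{16}K.$$

Replace each $f_i$ by the mean of $mK$ signs, and delete the diagonal of the resulting form. The deletion changes every value by at most $1/K$. The maximum is now at least $1-1/K$ in the first case and at most $17/K$ in the second. Finally, $M=m^2K$ satisfies $\ln M=O(K)$. □

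## V. Hardness at a fixed cost rate

The preceding instances use only temporary moves of the level. A permanent move adds a requirement: it must be unpredictable, or the investor can bet on it. This lets the unknown law play the prover in an interactive proof.

*Theorem 3:* It is PSPACE-hard to distinguish $J(c)=0$ from $J(c)\ge1/(20000\,n)$, even on centered instances whose data have numerators and denominators polynomially bounded in $n$. ◁

*Proof.* Take a stochastic formula as in Theorem B of the Appendix, with variables valued in $\{\pm1\}$. Replace each move by three consecutive moves, its *shares*, whose product is the original variable. This gives a game on bits $b_1,\dots,b_N$ with the same value.

Each clause now forbids certain patterns $\alpha$ on a set of $\nu$ bits, where $3\le\nu\le9$. For each forbidden pattern, define a linear form in real variables $z_0,\dots,z_N$ by

$$\ell(z)=\frac{z_0+\sum_i\alpha_iz_i}{\nu-1}.$$

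If $z_0=\pm1$ and $z_i=z_0b_i$, then $|\ell|\ge5/4$ when the pattern occurs and $|\ell|\le1$ otherwise. Put $\ell_j=z_j$ for $0\le j\le N$, and list the pattern forms as $\ell_{N+1},\dots,\ell_{m-1}$.

*The instance.* Set

$$n=2m,\qquad h=\frac1{2500\,n},\qquad\eta=\frac h{8n},\qquad c=1+\eta.$$

Identify $z_j$ with $x_{2j+1}$ for $j\le N$, and call the other coordinates of $x$ *noise*. Let $B_j$ be the sum of $z_i$ over the coins $i\le j$. For $0\le j<m$, define the $j$th *pair* of nominal levels by

$$\bar p_{2j+1}=B_j+\ell_j,\qquad\bar p_{2j+2}=B_j-\ell_j.$$

Let $p_t=\bar p_t+\eta x_t$ if $x_t$ is noise, and $p_t=\bar p_t$ otherwise. Then $y=Yx$ with $Y$ lower triangular and diagonal entries in $\{1,2,\eta\}$. We have $\|\ell_j\|\le1$ and $\sigma_t^2\le6$, and the data are polynomially bounded.

*Game of value one.* Generate the bits using fair coins and a strategy that always wins. Choose each triple of shares uniformly subject to its product. Let $z_0$ and the noise coordinates be independent fair signs, and put $z_i=z_0b_i$.

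A coin is uniform given the earlier bits. Any two shares of a triple are uniform and independent given the bits before that triple. Hence $\mathbf Eb_i=0$ and $\mathbf Eb_ib_j=0$ for $i\ne j$, so $x\sim(0,I)$.

The process with $M_0=0$ and $M_{2j+1}=M_{2j+2}=B_j$ is a martingale, and $|p_t-M_t|\le c$. It plays the role of a consistent price system [16]. Summation by parts, as in (5), gives

$$\Phi_c\le\sum_tu_t(M_t-M_{t-1}).$$

The right side has mean zero for every policy, so $J(c)=0$.

*Game of value at most $1/2$.* We construct one policy that works for all laws. Let $\xi_i=\operatorname{sign}z_i$, with $\operatorname{sign}0=1$, and put

$$b_i=\xi_0\xi_i,\qquad r=\sum_{i=0}^N|z_i-\xi_i|,\qquad w_j=(|\ell_j|-1)_+.$$

Let $\pi_i$ be the value of the game after $b_1,\dots,b_i$ have been fixed. At a move, $\pi_i\le\pi_{i-1}$. At a coin, $\pi_i=\pi_{i-1}+\delta_ib_i$, where $|\delta_i|\le1/2$ and $\delta_i$ depends only on earlier bits. Put $\delta_i=0$ at all other indices, including $i>N$.

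If a forbidden pattern occurs in $b$, its form has $w_j\ge1/4-r/2$. Therefore $\pi_N\ge1-4\sum_jw_j-2r$ in all cases, and

$$\sum_i\delta_ib_i\ge\pi_N-\pi_0\ge\frac12-4\sum_jw_j-2r. \tag{9}$$

The policy is the sum of two parts. We first compute their proceeds at the nominal levels and at rate one.

The first part changes its position to $h\xi_0\delta_{j+1}$ during pair $j$. It buys at the lower level of the pair or sells at the higher one. This is causal, because $z_0,\dots,z_j$ are known at the first date of the pair. Its trades have size at most $h$ and occur only for $j\le N$. Summing by parts and using (9), its net proceeds are at least

$$h\sum_i\xi_0\delta_iz_i-hr\ \ge\ h\Big(\frac12-4\sum_jw_j-4r\Big).$$

The second part holds $-\operatorname{sign}(\ell_j)\,w_j/12$ between the two dates of pair $j$. Its net proceeds are $\sum_jw_j^2/6$.

Transaction costs are subadditive. The risk penalty of the sum is at most $3nh^2+\sum_jw_j^2/12$. Each total trade has $\|\Delta_t\|\le1/4$, so restoring the noise and the rate $1+\eta$ costs at most $(n+1)\eta/2\le n\eta$ in expectation.

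It remains to bound $r$. Since $\mathbf Ez_i^2=1$,

$$\mathbf E|z_i-\xi_i|\le\mathbf E|z_i^2-1|=2\,\mathbf E\big[w_i(|z_i|+1)\big]\le4\|w_i\|.$$

Combining these estimates, for every law $x\sim(0,I)$,

$$\begin{aligned}\mathbf E\Phi_c&\ge\frac h2+\sum_{j=0}^{m-1}\Big(\frac{\|w_j\|^2}{12}-20h\|w_j\|\Big)-3nh^2-n\eta\\&\ge\frac h2-603\,nh^2-\frac h8\ \ge\ \frac h8.\end{aligned}$$

Since $h/8=1/(20000\,n)$, the proof is complete. □

## VI. Example

We show, without any complexity assumption, that both terms in Theorem 1 have the right order.

Fix $r>144$. The unit sphere of $\mathbf R^r$ has a $1/2$-net with $m\le5^r$ points. Let these points be the rows of $F$, so that $|Fz|_\infty\ge|z|_2/2$ for all $z$. Take the round-trip instance of $G=FF^T$. Its horizon is at most $2\cdot5^r$. Its return covariance is a matrix of rank $r$ plus a tridiagonal matrix, so its memory is at most $r+1$.

If $q=Fz$ and $\mathbf Eqq^T\succeq G$, then $\mathbf Ezz^T\succeq I$, because $F$ is injective. Hence $\mathbf E|q|_\infty^2\ge r/4$. By Lemma 2, no affine policy guarantees a positive objective at rate $2$, whereas

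$$J\left(\sqrt r/4-3\right)\ge1.$$

A factor of order $\sqrt r$ is therefore necessary, and both terms in Theorem 1 are $O(\sqrt r)$ here. This gap requires long memory. For an autoregressive model of order ten, the type fitted in [1], the factor is at most $\sqrt{12}$ at every horizon.

## VII. Conclusions

When only two moments of the returns are known, the worst-case price of affine recourse is a factor $\Theta(\sqrt{\log n})$ in the cost rate. Unless NP has slightly superpolynomial algorithms, every polynomial-time estimate of the optimal value pays a price of the same order. Estimating the value at the true rate is PSPACE-hard, already for one asset.

The hardness results concern the value in (2). They do not exclude useful nonlinear policies on particular instances, and they do not apply to a single known law such as the Gaussian. We leave open whether the second part of Theorem 2 holds under $\mathrm P\ne\mathrm{NP}$ alone.

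## Appendix

**Preliminaries.** We use two results from complexity theory. The first is the PCP theorem [17].

*Theorem A:* There is a constant $\gamma>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. ◁

In a *stochastic formula*, the variables are ordered and each is either a *coin* or a *move*. They are set in order: coins uniformly at random, and moves by a player who sees the earlier values. The *value* is the largest probability with which the player can satisfy the formula.

*Theorem B:* It is PSPACE-hard to distinguish stochastic formulas of value $1$ from those of value at most $1/2$. ◁

This is $\mathrm{IP}=\mathrm{PSPACE}$ [18] in its form with public coins and perfect completeness. The verifier's computation is encoded by additional moves at the end; see also [19].

**Proof of Lemma 1.** For the first part, put $\lambda=2\sqrt{\ln(4n+4)}$ and take independent fair signs $\varepsilon_t$. Recursively, let $A_t$ be the event that $|\sum_{j\le s}a_{ij}x_j|\le\lambda$ for all $i$ and all $s<t$, and set

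$$x_t=\varepsilon_t\mathbf 1_{A_t}/\sqrt{\mathbf{Prob}(A_t)}.$$

Suppose $\mathbf{Prob}(A_j)\ge1/2$ for all $j<t$. Then $|x_j|\le\sqrt2$ for these $j$, and the maximal Azuma–Hoeffding inequality gives

$$1-\mathbf{Prob}(A_t)\le2(n+1)e^{-\lambda^2/4}=\tfrac12.$$

By induction, the construction is well defined. The $x_t$ are martingale differences of variance one, so the law is fair. All sums are frozen as soon as one exceeds $\lambda$ in absolute value. Hence $|a_i^Tx|\le\lambda+\sqrt2\le3\sqrt{\ln(4n+4)}$.

The second part is a discrete vector analogue of the parabolic martingale [20]. Enlarging the subspaces successively, we may assume that $\dim H_\tau=\min\{\tau,r\}$, with the same inclusions. We keep the squared length of the projection exactly equal to this dimension. For $\tau\le r$, take independent fair signs.

For $\tau>r$, the space $H_\tau$ is the orthogonal complement in $H_{\tau-1}\oplus\mathbf Re_\tau$ of a unit vector $w+\beta e_\tau$, with $w\in H_{\tau-1}$. Put $\zeta=w^Tx$, so that $\mathbf E\zeta^2=1-\beta^2$. The new projection has squared length

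$$r+x_\tau^2-(\zeta+\beta x_\tau)^2.$$

If $\beta^2=1$, take an independent fair sign. Otherwise, conditionally on the past, let

$$x_\tau=\begin{cases}\zeta/(1-\beta)&\text{with probability }(1-\beta)/2,\\-\zeta/(1+\beta)&\text{with probability }(1+\beta)/2.\end{cases}$$

Both values keep the squared length equal to $r$. The conditional mean is zero, and $\mathbf Ex_\tau^2=\mathbf E\zeta^2/(1-\beta^2)=1$. □

**Proof of Lemma 2.** Every level has $\|p_t\|\le\sqrt{3/2}$. By (5), an affine policy has expected gross profit at most $\sqrt{3/2}\sum_t\|\Delta_t\|$ under every law. By (4), its worst-case cost at rate $2$ is at least $(4/\pi)\sum_t\|\Delta_t\|$. Since $4/\pi>\sqrt{3/2}$, the first part follows.

For the second part, multiply $f$ by an independent fair sign and place it at the odd dates, with zeros at the even dates. Add independent fair signs of size $m^{-1/2}$ to all levels. This law has the required moments, and $|p_t|\le2$. By (5), $\Phi_2\le0$ for every policy.

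For the third part, put $w_j=(|p_{2j-1}|-2c)_+$. Use the policy

$$u_{2j-1}=0,\qquad u_{2j}=-\operatorname{sign}(p_{2j-1})\,w_j/4.$$

Since $\sigma_t^2\le2$,

$$\Phi_c\ge\sum_j\Big(\frac{w_j^2}8-\frac{w_j|p_{2j}|}4\Big)\ge\sum_j\Big(\frac{w_j^2}{16}-\frac{p_{2j}^2}4\Big).$$

Thus $\mathbf E\Phi_c\ge\mathbf E|w|_2^2/16-1/4$ under every admissible law.

Let $p^\circ$ be the vector of odd levels and $q$ its orthogonal projection on the range of $G$. Then $\mathbf Eqq^T\succeq G$ and $\mathbf E|p^\circ-q|_2^2\le1$. Also,

$$|q|_\infty\le2c+|w|_2+|p^\circ-q|_2.$$

Taking $L^2$ norms gives $(\mathbf E|w|_2^2)^{1/2}\ge\rho-2c-1\ge5$. Hence $\mathbf E\Phi_c\ge25/16-1/4>1$. □

**Proof of Lemma 3.** All arithmetic on bits is modulo two. Represent each variable as the sum of three share bits. For a given clause, the indicators that its three literals are false are then

$$A_1+A_2+A_3,\qquad B_1+B_2+B_3,\qquad C_1+C_2+C_3,$$

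where each term is a share or its complement. The clause holds exactly when $\sum_{i,j,l}A_iB_jC_l=0$.

For each clause, put a new bit on every edge of the complete graph on the 27 triples $(i,j,l)$. The block at a triple contains its three shares and its 26 incident edge bits. It requires these edge bits to sum to $A_iB_jC_l$, and so has $2^{28}$ labels. Each edge occurs in two equations. Summing the 27 equations shows that they imply the clause, which proves the second claim.

Define $\Gamma_{(S,\alpha),(T,\beta)}$ as the probability of seeing $\alpha$ and $\beta$ in a uniformly random assignment of $S\cup T$ that satisfies both blocks. The number of such assignments is a power of two, at most $2^{56}$. Thus $\Gamma$ is computable in polynomial time and has the stated form.

Now fix a satisfying assignment of the formula. Choose the shares of each variable independently and uniformly subject to their sum. On a connected graph, edge bits with prescribed sums at the vertices exist exactly when these sums total zero, and the number of solutions is then independent of the sums. We may therefore choose a uniform solution independently for each clause.

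Two blocks contain at most two shares of any variable, so their shares are uniform and independent. Deleting at most two vertices leaves each clause graph connected. Hence, given all shares, every choice of edge bits satisfying the two blocks has the same number of extensions. The number of such choices does not depend on the shares. The assignment on $S\cup T$ is therefore uniform among those satisfying both blocks, which proves the first claim. □

**Proof of Lemma 5.** Identify the coordinates with the field of order $L$. The values of a uniformly random polynomial of degree at most three are uniform and four-wise independent. From $\log_2(2K)$ bits of its value at $\alpha$, read a bucket $h(\alpha)\in\{1,\dots,K\}$ and a sign $s(\alpha)$. List the vectors

$$f_\alpha=s(\alpha)\,\varepsilon_{h(\alpha)}$$

for all $L^4$ polynomials and all $\varepsilon\in\{\pm1\}^K$.

Assume $|w|_2=1$ and $|w|_\infty^2\le1/K$, and put $Z_i=\sum_{h(\alpha)=i}s(\alpha)w_\alpha$. Then

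$$\mathbf EZ_i^2=\frac1K,\qquad\mathbf EZ_i^4\le\frac1K\sum_\alpha w_\alpha^4+\frac3{K^2}\le\frac4{K^2}.$$

By Hölder's inequality,

$$\mathbf E|Z_i|\ge\frac{(\mathbf EZ_i^2)^{3/2}}{(\mathbf EZ_i^4)^{1/2}}\ge\frac1{2\sqrt K}.$$

Some polynomial therefore has $\sum_i|Z_i|\ge\sqrt K/2$. Take $\varepsilon_i=\operatorname{sign}Z_i$. □

## References

[1] U. Topcu, G. Calafiore, and L. El Ghaoui, "Multistage investments with recourse: a single-asset case with transaction costs," in *Proc. IEEE Conference on Decision and Control*, 2008.

[2] N. Gârleanu and L. H. Pedersen, "Dynamic trading with predictable returns and transaction costs," *Journal of Finance*, vol. 68, 2013.

[3] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

[4] D. Kuhn, W. Wiesemann, and A. Georghiou, "Primal and dual linear decision rules in stochastic and robust optimization," *Mathematical Programming*, vol. 130, 2011.

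[5] C. Moallemi and M. Sağlam, "Dynamic portfolio choice with linear rebalancing rules," *Journal of Financial and Quantitative Analysis*, vol. 52, 2017.

[6] D. Bertsimas, X. V. Doan, K. Natarajan, and C.-P. Teo, "Models for minimax stochastic linear optimization problems with risk aversion," *Mathematics of Operations Research*, vol. 35, 2010.

[7] M. Dyer and L. Stougie, "Computational complexity of stochastic programming problems," *Mathematical Programming*, vol. 106, 2006.

[8] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Mathematical Programming*, vol. 86, 1999.

[9] M. Charikar and A. Wirth, "Maximizing quadratic programs: extending Grothendieck's inequality," in *Proc. FOCS*, 2004.

[10] S. Arora, E. Berger, E. Hazan, G. Kindler, and M. Safra, "On non-approximability for quadratic programs," in *Proc. FOCS*, 2005.

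[11] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Transactions on Algorithms*, vol. 12, 2016.

[12] I. Dumer, D. Micciancio, and M. Sudan, "Hardness of approximating the minimum distance of a linear code," *IEEE Transactions on Information Theory*, vol. 49, 2003.

[13] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: securing hardware against probing attacks," in *Proc. CRYPTO*, 2003.

[14] A. Broadbent and A. B. Grilo, "QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge," in *Proc. FOCS*, 2020.

[15] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *Theoretical Computer Science*, vol. 312, 2004.

[16] E. Jouini and H. Kallal, "Martingales and arbitrage in securities markets with transaction costs," *Journal of Economic Theory*, vol. 66, 1995.

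[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, 1998.

[18] A. Shamir, "IP = PSPACE," *Journal of the ACM*, vol. 39, 1992.

[19] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM Journal on Computing*, vol. 26, 1997.

[20] M. Émery, "On the Azéma martingales," in *Séminaire de Probabilités XXIII*. Springer, 1989.
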